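\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathfrak{C}}
\newcommand{\PG}{\mathcal{PG}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\emb}[1]{\langle #1\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A universality theorem for Shapley values\\ on the lattice of embedded subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shapley's axioms do not determine a value for games in partition function form,
and the usual remedy is to add an axiom. We show that no algorithm can predict
the outcome of this procedure. We consider the values, defined for all finite
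sets of players, that are linear, efficient, anonymous, positive and unaffected
by null players. We add one axiom, saying that two players are paid equally in
one given game. For every effectively closed set $K$ of binary sequences, the
game can be chosen so that the remaining values form a copy of the simplex of
probability measures on $K$. The game is a rational belief function on the
lattice of embedded subsets, with a large but fixed number of players. Hence it
is undecidable whether such an axiom is consistent, and whether it characterizes
a value. There is also a consistent axiom of this form that only noncomputable
values satisfy.
\end{abstract}

\section{Introduction}
A classical cooperative game is a function on the Boolean lattice of coalitions.
For such games a short list of axioms leads to a single sharing rule, the
Shapley value \cite{sha53}.

When there are externalities, the worth of a coalition $S$ also depends on the
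partition $\pi$ of the players of which $S$ is a block. One then obtains the
\emph{games in partition function form} of Thrall and Lucas \cite{thlu63}.
Grabisch \cite{gra10} ordered the pairs $(S,\pi)$ into the \emph{lattice of
embedded subsets}, and derived the unanimity games and the M\"obius transform of
this lattice. His purpose was to give a common basis to the many competing
extensions of the Shapley value.

The number of these extensions has kept growing (see Myerson \cite{mye77},
Bolger \cite{bol89}, Pham Do and Norde \cite{dono07}, Macho-Stadler et
al.~\cite{mapewe07}, de Clippel and Serrano \cite{clse08}, McQuillin
\cite{mcq09}, Grabisch and Funaki \cite{grfu12}, Skibski et
al.~\cite{skmiwo18}, Casajus et al.~\cite{cafuhu24}, and the survey
\cite{mapewe19}). A common method is to keep Shapley's axioms, to add a new
requirement, and to prove that exactly one value remains. A unified theory would
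describe all the values allowed by Shapley's axioms, and would tell which of
them a new requirement selects. We show that the first task can be carried out,
and that no algorithm can carry out the second.

We call \emph{Shapley extension} a value, defined for all finite sets of
players, that is linear, efficient, anonymous, unaffected by null players, and
positive. Positivity means that a player whose marginal contributions are all
nonnegative receives a nonnegative payoff. The class contains the
externality-free value \cite{dono07,clse08}, the value of McQuillin and that of
Macho-Stadler et al. Proposals that violate one of the five axioms, such as
Myerson's, are outside our study. The results are the following.
\begin{enumerate}
\item The Shapley extensions are the mixtures of values attached to monotone
  curves. Such a curve records how the groups of outsiders shrink while the
  grand coalition forms. In the basis of unanimity games, payoffs are integrals
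  of polynomials along the curve (Section~\ref{sec:str}).
\item There is a fixed number $n$ with the following property. Let $K$ be any
  set of infinite binary sequences defined by a computably enumerable list of
  forbidden prefixes. Then there is a rational belief function $v$ on $n$
  players such that the Shapley extensions satisfying
  \begin{equation}\label{eq:axiom}
  \varphi_1(v)=\varphi_2(v)
  \end{equation}
  form a copy of the simplex of probability measures on $K$. This is the main
  result (Theorem~\ref{th:main}, proved in
  Sections~\ref{sec:con}--\ref{sec:uni}).
\item Consequently, it is undecidable whether some Shapley extension satisfies
  (\ref{eq:axiom}), and whether exactly one does. We find the exact degree of
  both problems. For a suitable $v$, some Shapley extensions satisfy
  (\ref{eq:axiom}), but none of them is computable (Section~\ref{sec:uni}).
\item Two neighbouring problems can be solved. The least and the greatest payoff
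  of a player over all Shapley extensions can be approximated to any precision.
  Also, the consistency of (\ref{eq:axiom}) is decidable if one admits only the
  values that average the game over an exchangeable random partition
  (Section~\ref{sec:dec}).
\end{enumerate}

The description in (i) is obtained by standard means. It combines Weber's
treatment of random order values \cite{web88} with Aldous's proof \cite{ald85}
of Kingman's paintbox theorem \cite{kin78}. Values driven by a random partition
are studied in \cite{mapewe07,skmiwo18,cafuhu24}; here the partition may be
correlated with the order of the players. The closest undecidability results
that we know concern the validity of inequalities. They are due to Hatami and
Norine \cite{hano11} for graph densities, and to Acevedo et al.~\cite{abdr23}
and Debus and Schabert \cite{desc26} for symmetric functions. Symmetric
functions describe the averaging values of (iv), for which our consistency
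problem is decidable, so a different mechanism is needed for (ii). We borrow the
idea of forcing a structure by a sum of squares from the theory of finitely
forcible graph limits, where Cooper et al.~\cite{cokrma18} proved a universality
theorem. The simulation of machines by piecewise linear trajectories is a known
technique in hybrid systems \cite{asmapn95}. In our setting the coordinates of
the trajectory can only decrease and carry no names, and an axiom can constrain
them only through polynomial equations. Section~\ref{sec:mach} is designed
around these three restrictions.

\section{Background on games and machines}\label{sec:back}
Sets of players $N,M,\ldots$ are finite nonempty sets of positive integers, and
$[n]:=\{1,\ldots,n\}$. The partitions of $N$, ordered by refinement, form the
lattice $\Pi(N)$. The restriction of $\pi\in\Pi(N)$ to $M\subseteq N$ is denoted
by $\pi|_M$. We use the following notions and facts from \cite{gra10}.
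\begin{enumerate}
\item An \emph{embedded subset} is a pair $S\pi=(S,\pi)$ with $S\in\pi\in\Pi(N)$.
  We write $S\pi\sqsubseteq S'\pi'$ if $S\subseteq S'$ and $\pi\leq\pi'$. With an
  added bottom element $\bot$, these pairs form a lattice $\C(N)_\bot$, whose top
  is $N\{N\}$.
\item A \emph{game} is a real function $v$ on $\C(N)_\bot$ with $v(\bot)=0$. The
  games form a vector space $\PG(N)$. A basis is given by the \emph{unanimity
  games} $u_{S\pi}$, where $u_{S\pi}$ is the indicator function of
  $\{S'\pi'\mid S'\pi'\sqsupseteq S\pi\}$. The coordinates of $v$ in this basis
  are its \emph{M\"obius transform}.
\item A game whose M\"obius transform is nonnegative and has sum 1 is a
  \emph{belief function}: it is normalized, monotone and $\infty$-monotone, and
  in particular supermodular. This is due to Barth\'elemy \cite{bar00}.
\end{enumerate}
A game is \emph{rational} if all its worths are rational numbers.

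For any $S\subseteq N$ and $\pi\in\Pi(N)$, let $\emb{S,\pi}$ be the embedded
subset that results when the members of $S$ leave their blocks and unite:
\[
\emb{S,\pi}:=\big(S,\{S\}\cup\pi|_{N\setminus S}\big)\ \text{ if }S\neq\emptyset,
\qquad \emb{\emptyset,\pi}:=\bot.
\]
The \emph{marginal contributions} of player $i$ are the numbers
$v\emb{S\cup i,\pi}-v\emb{S,\pi}$ with $i\notin S$. The player is \emph{null} if
they all vanish. For $M\subseteq N$ and $v\in\PG(M)$, the game $v^N\in\PG(N)$
obtained by adding null players is given by
$v^N\emb{S,\pi}:=v\emb{S\cap M,\pi|_M}$.

\begin{definition}
A \emph{Shapley extension} $\varphi$ assigns a vector $\varphi(v)\in\R^N$ to
every $N$ and every $v\in\PG(N)$, subject to the following axioms.
\begin{enumerate}
\item \emph{Linearity}: $\varphi$ is linear on each $\PG(N)$.
\item \emph{Efficiency}: $\sum_{i\in N}\varphi_i(v)=v(N\{N\})$.
\item \emph{Anonymity}: $\varphi$ commutes with bijections between sets of players.
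\item \emph{Null player out}: $\varphi_i(v^N)=\varphi_i(v)$ for $v\in\PG(M)$ and
  $i\in M\subseteq N$.
\item \emph{Positivity}: $\varphi_i(v)\geq0$ if all marginal contributions of $i$
  are nonnegative.
\end{enumerate}
The convex set of Shapley extensions is denoted by $\Sh$, and carries the
topology of pointwise convergence. An extension is \emph{computable} if some
algorithm, given a rational game $v$, a player $i$ and a rational
$\varepsilon>0$, returns $\varphi_i(v)$ to within $\varepsilon$.
\end{definition}
Axiom (iv) is built into Shapley's original framework of games with finite
carriers; its name comes from \cite{deha99}. Under linearity, (v) is the
monotonicity axiom of \cite{clse08}, and it implies that null players receive 0.
Therefore every $\varphi\in\Sh$ is the Shapley value on games without
externalities.

We also need some notions from computability theory (see \cite{soa87,min67}). A
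set $K\subseteq\{0,1\}^{\mathbb N}$ is \emph{effectively closed} if it consists
of the sequences having no prefix in some computably enumerable set of words. A
program enumerating these forbidden words is an \emph{index} of $K$. There is a
nonempty effectively closed set without computable elements, for instance the
set of separators of two computably inseparable enumerable sets. A problem is
$\Pi^0_1$ if it has the form $\forall j\,R$ with $R$ decidable, and $\Pi^0_2$ if
it has the form $\forall j\,\exists k\,R$. Non-halting is $\Pi^0_1$-complete,
and the question whether an enumerable set is all of $\mathbb N$ is
$\Pi^0_2$-complete.

A \emph{two-counter machine} has states $1,\ldots,m$ and finitely many
instructions $e=(q,q',I,\varepsilon_1,\varepsilon_2)$, where $q,q'$ are states,
$I\subseteq\{1,2\}$ and $\varepsilon_1,\varepsilon_2\in\{-1,0,1\}$. A
\emph{configuration} consists of a state and two integers $z_1,z_2\geq0$.
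Instruction $e$ applies if the state is $q$, if $z_i=0$ for $i\in I$, and if
$z_i+\varepsilon_i\geq0$ for $i=1,2$. It leads to
$(q',z_1+\varepsilon_1,z_2+\varepsilon_2)$. Several instructions may apply, or
none. A \emph{run} is an infinite sequence of configurations, each obtained from
the previous one by an instruction. By Minsky's theorem, every deterministic
program can be simulated by a deterministic two-counter machine whose counters
hold an encoding of its memory.

\section{The structure of Shapley extensions}\label{sec:str}
A \emph{scenario} on $N$ is a pair $(\prec,\pi)$, where $\prec$ is a linear order
on $N$ and $\pi\in\Pi(N)$. The players start in the blocks of $\pi$ and leave
them, in the order $\prec$, to join one growing coalition. If $P_i$ is the set of
predecessors of $i$, the scenario pays $i$ the amount
$v\emb{P_i\cup i,\pi}-v\emb{P_i,\pi}$.

\begin{definition}
A \emph{paintbox} is a probability measure $\beta$ on $[0,1]^2$ whose first
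marginal is uniform. Each player independently draws a pair (time, colour) from
$\beta$. Ordering the players by time and partitioning them by colour gives a
random scenario. Its expected payoff vector is denoted by $\varphi^\beta(v)$.
\end{definition}

\begin{proposition}\label{prop:rep}
The Shapley extensions are exactly the mixtures $\int\varphi^\beta\,dP(\beta)$,
where $P$ is a probability measure on the set of paintboxes.
\end{proposition}
\begin{proof}
Each $\varphi^\beta$ satisfies the five axioms (efficiency is a telescoping
sum), and so do mixtures. Conversely, let $\varphi\in\Sh$.

Fix $N=[n]$. Consider the acyclic graph whose vertices are the pairs $(S,\rho)$
with $S\subseteq N$ and $\rho$ a partition of $N\setminus S$. For $i\notin S$,
put an arc labelled $i$ from $(S,\rho)$ to
$(S\cup i,\rho|_{N\setminus(S\cup i)})$. A game is a function on the vertices
that vanishes when $S=\emptyset$. The marginal contributions of $i$ are its
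increments along the arcs labelled $i$. By positivity and Farkas' lemma,
$\varphi_i$ is a combination of these increments with nonnegative weights. Apply
efficiency to the indicator function of a vertex. It shows that the weights are
conserved at every vertex with $\emptyset\neq S\neq N$, and that the weight
entering the top vertex is 1. So the weights form a unit flow. This flow is a
convex combination of paths from vertices $(\emptyset,\pi)$ to the top, that is,
of scenarios. Hence $\varphi$ is given on $\PG(N)$ by a random scenario. By
anonymity we may average its law over the permutations of $N$, which makes it
exchangeable.

By null player out, the restriction of this random scenario to $[k]$ represents
$\varphi$ on $\PG([k])$, for every $k\leq n$. Let $n\to\infty$ along a
subsequence on which the laws of all these restrictions converge. We obtain an
exchangeable random pair $(\prec,\pi)$ on the positive integers, whose
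restrictions represent $\varphi$.

Put $T_i:=\lim_n|\{j\leq n\mid j\prec i\}|/n$. The limit exists almost surely,
because the indicators of $j\prec i$, $j\neq i$, are exchangeable. Since $\prec$
is a uniform random order on each $[n]$, the $T_i$ are independent and uniform.
In particular they are distinct, and they induce $\prec$. Give the blocks of
$\pi$ independent uniform colours in $[0,1]$, and let $\chi_i$ be the colour of
the block of $i$. The sequence $(T_i,\chi_i)$ is exchangeable. By de Finetti's
theorem it is an independent sample from a random measure $\beta$. By the law of
large numbers, the first marginal of $\beta$ is almost surely uniform.
\end{proof}

The atoms of the colour marginal of $\beta$ are called its \emph{groups}. Almost
surely, two players have the same colour only if this colour is a group. Let
$x_j(t)$ be the probability of drawing group $j$ together with a time greater
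than $t$. Then
\[
x_j(t)=\int_t^1f_j(t')\,dt',\qquad f_j\geq0,\qquad\sum_jf_j\leq1.
\]
The curve $x(t)=(x_j(t))_j$ is the \emph{profile} of $\beta$. We put
\[
p_1(t):=1-t,\qquad p_k(t):=\sum_jx_j(t)^k\quad(k\geq2),\qquad
\theta_k(t):=\sum_jf_j(t)x_j(t)^k\quad(k\geq1).
\]
Thus $p_k(t)$ is the probability that $k$ given players all come after time $t$
and have the same colour. Almost everywhere, $\theta_k=-p_{k+1}'/(k+1)$.

\begin{proposition}\label{prop:una}
Let $S\pi$ be an embedded subset. Put $b_S(t):=t^{|S|}$, and
$b_T(t):=t^{|T|}+p_{|T|}(t)$ for the other blocks $T$ of $\pi$. If $i\in T\in\pi$,
then
\begin{equation}\label{eq:una}
\varphi^\beta_i(u_{S\pi})=\frac1{|T|}\int_0^1b_T'(t)\prod_{T'\in\pi,\ T'\neq T}b_{T'}(t)\,dt.
\end{equation}
In particular, $\varphi^\beta$ depends only on the multisets $\{x_j(t)\}_j$,
$t\in[0,1]$.
\end{proposition}
\begin{proof}
The game $u_{S\pi}$ takes the value 1 when the growing coalition contains $S$,
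and every other block of $\pi$ is either inside the coalition, or outside it and
of one colour. Suppose that $i$ has time $t$. The blocks $T'\neq T$ satisfy their
conditions independently, with probabilities $b_{T'}(t)$, and the move of $i$
does not affect these conditions.

After the move, the condition on $T$ holds with probability $t^{|T|-1}$. Before
the move, it holds with probability 0 if $T=S$, with probability 1 if
$T=\{i\}\neq S$, and with probability $\theta_{|T|-1}(t)$ otherwise. In each case
the difference is $b'_T(t)/|T|$. The last assertion follows because the
unanimity games form a basis.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $F_0,\ldots,F_r$ be polynomials in $t,p_2,p_3,\ldots$ with rational
coefficients. One can compute a rational game $v$ such that, for every paintbox,
\[
\varphi_1^\beta(v)=\int_0^1\Big(F_0+t\sum_{k=1}^rF_k\theta_k\Big)\,dt.
\]
The number of players is bounded in terms of $r$, the degrees of the $F_k$ and
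the variables occurring in them.
\end{corollary}
\begin{proof}
Write $b_k:=t^k+p_k$, and substitute $p_k=b_k-t^k$ and
$\theta_k=t^k-b_{k+1}'/(k+1)$. The integrand becomes a rational combination of
terms $t^{s-1}b_{k_1}\cdots b_{k_l}$ and $t^sb_{k_0}'b_{k_1}\cdots b_{k_l}$, with
$s\geq1$. By (\ref{eq:una}), the integral of each term is a rational multiple of
the payoff of player 1 in a unanimity game. Add null players so that these games
have the same set of players, and take the corresponding combination.
\end{proof}

\begin{example}
A paintbox without groups gives the externality-free value. A paintbox with a
single colour gives McQuillin's value. For an integer $m\geq1$, consider
\[
F_0:=p_3-\frac{2(1-t)}mp_2+\frac{(1-t)^3}{m^2}
=\sum_jx_j\Big(x_j-\frac{1-t}m\Big)^2+\Big(1-t-\sum_jx_j\Big)\frac{(1-t)^2}{m^2}.
\]
The above proof turns $F_0$ into a game $v$ with four players. We have
$F_0\geq0$, and $F_0$ vanishes identically only when the profile consists of $m$
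groups of size $(1-t)/m$. Hence the axiom $\varphi_1(v)=0$ characterizes one
Shapley extension, in which the outsiders are spread uniformly at random over $m$
groups.
\end{example}

\section{Axioms as constraints on profiles}\label{sec:con}
The example confines the profile to an algebraic set. We now show that one axiom
can also prescribe where each group is allowed to decrease. Coordinates of $\R^d$
are numbered $0,\ldots,d-1$. For a permutation $\sigma$ of these numbers, we call
$x\circ\sigma:=(x_{\sigma(0)},\ldots,x_{\sigma(d-1)})$ a \emph{renumbering} of
$x$. We say that group $l$ \emph{moves} at time $t$ if $f_l(t)>0$.

\begin{definition}
Let $Z_0,\ldots,Z_{d-1}\subseteq\R^d$. A paintbox is \emph{admissible} for these
sets if the following two conditions hold.
\begin{enumerate}
\item Its colour marginal is carried by at most $d$ atoms. We then regard the
  profile as a curve in $\R_+^d$, with $\sum_jx_j(t)=1-t$.
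\item For almost every $t$ and every group $l$ moving at time $t$, there are a
  permutation $\sigma$ and an index $j$ such that $\sigma(j)=l$ and
  $x(t)\circ\sigma\in Z_j$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:con}
Suppose that each $Z_j$ is the real zero set of a rational polynomial $Q_j$. One
can compute a rational game $v_0$ such that $\varphi_1^\beta(v_0)\geq0$ for every
paintbox $\beta$, with equality if and only if $\beta$ is admissible. The number
of players is bounded in terms of $d$ and the degrees of the $Q_j$.
\end{proposition}
\begin{proof}
Let $E(t)$ be the probability that $d+1$ players all come after time $t$ and have
pairwise different colours. M\"obius inversion on the partition lattice gives
\[
E(t)=\sum_{\pi\in\Pi([d+1])}\ \prod_{T\in\pi}(-1)^{|T|-1}(|T|-1)!\,p_{|T|}(t).
\]
The function $E$ is nonnegative, continuous and nonincreasing. So its integral
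vanishes if and only if $E(0)=0$, which is condition (i).

Next put $R_l(x):=\prod_\sigma Q_{\sigma^{-1}(l)}(x\circ\sigma)$. Given (i),
condition (ii) says that $f_l(t)R_l(x(t))=0$ for all $l$ and almost all $t$. We
have $R_l(x\circ\tau)=R_{\tau(l)}(x)$ for every permutation $\tau$. Hence $R_l$
is symmetric in the variables other than $x_l$, and there is one rational
polynomial $G$ such that
\[
R_l(x)=G\Big(x_l,\sum_jx_j,\sum_jx_j^2,\ldots,\sum_jx_j^d\Big)\quad\text{for all }l.
\]
By Corollary~\ref{cor:poly}, there is a game $v_0$ such that, for every paintbox,
\[
\varphi_1^\beta(v_0)=\int_0^1\Big(E+t\sum_lf_l\,x_l\,G(x_l,p_1,\ldots,p_d)^2\Big)\,dt.
\]
Both terms of the integrand are nonnegative. Also, $f_l=0$ almost everywhere on
the set where $x_l=0$. So the integral vanishes exactly when (i) and (ii) hold.
\end{proof}

\section{Profiles that simulate a machine}\label{sec:mach}
Fix a two-counter machine with $m$ states, and an initial configuration
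$\gamma_0$. We construct sets $Z_0,\ldots,Z_{13}\subseteq\R^{14}$ whose
admissible profiles correspond to the runs starting at $\gamma_0$.

Groups $1,\ldots,12$ form three \emph{banks}, each of which stores a
configuration. The banks are updated in turn, and shrink at each update. Group 0
is a guard. Its nonnegativity keeps the sizes of the other groups apart, so that
they can be recognized, and it prevents a counter from becoming negative. Group
13 serves to impose the initial configuration.

Put $\delta:=1/100$ and $\lambda:=1-\delta$. The \emph{code} of a configuration
$\gamma=(q,z_1,z_2)$ is
\[
\hat\gamma:=\big(1,\ \delta q/m,\ \delta^{z_1+1},\ \delta^{z_2+1}\big)\in\R^4.
\]
In a vector $X=(X_0,X_1,X_2,X_3)$, we call $X_0$ the \emph{scale} and
$X_1,X_2,X_3$ the \emph{data}. To an instruction
$e=(q,q',I,\varepsilon_1,\varepsilon_2)$ we associate a subspace and an
invertible linear map:
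\begin{align*}
L_e&:=\{X\mid X_1=\delta qX_0/m,\text{ and }X_{i+1}=\delta X_0\text{ for }i\in I\},\\
M_eX&:=\lambda\big(X_0,\ X_1+\delta(q'-q)X_0/m,\ \delta^{\varepsilon_1}X_2,\ \delta^{\varepsilon_2}X_3\big).
\end{align*}
Let $s>0$. Then $s\hat\gamma\in L_e$ if and only if $\gamma$ has state $q$ and
passes the zero tests of $e$. In that case there are two possibilities. Either
$e$ leads from $\gamma$ to a configuration $\gamma'$, and
$M_e(s\hat\gamma)=\lambda s\hat\gamma'$. Or $e$ would decrement a zero counter,
and one data entry of $M_e(s\hat\gamma)$ equals $\lambda s$.

The banks are three vectors $A,B,C\in\R^4$, with scales $a,b,c$. We identify
$(A,B,C)$ with $(x_1,\ldots,x_{12})$ by a linear bijection. Taking $X=A,B,C$ for
$r=0,4,8$ respectively, we put
\[
x_{r+l}:=10^{r+l}X_0+X_l\quad(l=1,2,3),\qquad x_{r+4}:=10^{r+4}X_0-X_1-X_2-X_3.
\]
The sum of the four groups of a bank is a positive multiple of its scale. Let
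$w:=a+b+c$, let $D\in\R^9$ be the vector of all data entries, and put
\begin{align*}
g&:=w^2-10^{13}w^3-36\big((a-b)^2+(b-c)^2+\|D\|_2^2\big),\\
\Gamma&:=\{x\in\R^{14}\mid x_{13}=0,\ x_0=g\}.
\end{align*}
We write $\Gamma_+$ for the set of nonzero points of $\Gamma\cap\R_+^{14}$.

\begin{proposition}\label{prop:gamma}
\mbox{}
\begin{enumerate}
\item On $\Gamma_+$ the three scales are positive, $\|D\|_2\leq w/6$,
  $\sum_jx_j<1$, and
  \[
  0=x_{13}\leq x_0<x_1<x_2<\cdots<x_{12}.
  \]
\item Let $\gamma,\gamma'$ be configurations and $0<s\leq10^{-15}$. Put
  $U:=s\hat\gamma$ and $U':=\lambda s\hat\gamma'$. Let $x\in\Gamma$ vary so that
  $(A,B,C)$ follows the three straight segments
  \begin{equation}\label{eq:step}
  (U,U,U)\longrightarrow(U,U,U')\longrightarrow(U,U',U')\longrightarrow(U',U',U').
  \end{equation}
  Then $x_0,\ldots,x_{12}$ are positive and nonincreasing, and their sum is
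  strictly decreasing.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The scales are nonnegative. If $w=0$, then $g\geq0$ gives $D=0$, and so
$x=0$. Hence $w>0$. Now $g\geq0$ gives $w\leq10^{-13}$, and shows that $|a-b|$,
$|b-c|$ and $\|D\|_2$ are at most $w/6$. From $3a=w+2(a-b)+(b-c)$ and the similar
identities for $b$ and $c$, each scale lies in $[w/6,w/2]$. For $1\leq j\leq12$,
the data contribute at most $\sqrt3\,w/6<w/3$ to $x_j$ in absolute value.
Therefore
\[
(10^j-2)\,w/6\ \leq\ x_j\ \leq\ (3\cdot10^j+2)\,w/6.
\]
These intervals are disjoint and lie above $w$, while $x_0\leq w^2<w$. Finally,
$\sum_jx_j\leq2\cdot10^{12}w<1$.

(ii) Along (\ref{eq:step}) we have $s\geq a\geq b\geq c\geq\lambda s$, and all
data entries lie in $[0,\delta s]$. Hence $w\geq2.97s$, $10^{13}w\leq0.03$ and
$|a-b|+|b-c|\leq\delta s$. It follows that $x_j\geq10\lambda s-3\delta s>0$ for
$1\leq j\leq12$, and that $g\geq0.97\,(2.97s)^2-360\,\delta^2s^2>0$.

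Parametrize a segment affinely by $[0,1]$. Only one bank varies. Its scale has
derivative $-\delta s$, and the derivatives of its data entries are at most
$\delta s$ in absolute value. So each of its groups has derivative at most
$-10\delta s+3\delta s<0$. The derivative of $g$ is at most
\[
-\delta s\,w\,(2-3\cdot10^{13}w)+36\,(2\delta^2s^2+6\delta^2s^2)
\ \leq\ -5\delta s^2+2.88\,\delta s^2<0.\qedhere
\]
\end{proof}

Write $X\parallel Y$ if $X$ and $Y$ are linearly dependent. We define three
subsets of $\Gamma$ by the following conditions:
\begin{align*}
V_C&:\quad A=B,\text{ and for some }e,\ A\in L_e\text{ and }C-A\parallel M_eA-A;\\
V_B&:\quad c=\lambda a,\text{ and }B-A\parallel C-A;\\
V_A&:\quad B=C,\text{ and for some }e,\ A-B\parallel M_e^{-1}B-B.
\end{align*}
Put $s_h:=10^{-15}\lambda^h$ for $h\geq0$. Let $x^*$ be the point of $\Gamma$
with $A=B=C=s_0\hat\gamma_0$. By Proposition~\ref{prop:gamma}, its coordinates
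$x^*_0,\ldots,x^*_{12}$ are positive, and $t^*:=1-\sum_jx^*_j$ is positive. We set
\begin{gather*}
Z_0:=\Gamma,\qquad Z_{13}:=\{x\mid x_j=x_j^*\text{ for }0\leq j\leq12\},\\
Z_1=\cdots=Z_4:=V_A,\qquad Z_5=\cdots=Z_8:=V_B,\qquad Z_9=\cdots=Z_{12}:=V_C.
\end{gather*}
These sets are finite unions of sets defined by rational polynomial equations.
Using sums of squares and products, each is the zero set of one rational
polynomial. Its degree depends on the machine, but not on $\gamma_0$.

To a run $(\gamma_0,\gamma_1,\ldots)$ we associate a curve. On $[0,t^*]$,
coordinate 13 decreases from $t^*$ to 0, while the other coordinates are those of
$x^*$. The curve then stays in $\Gamma$ and follows (\ref{eq:step}) with
$U=s_h\hat\gamma_h$ and $U'=s_{h+1}\hat\gamma_{h+1}$, for $h=0,1,2,\ldots$. It
tends to 0. By Proposition~\ref{prop:gamma}~(ii), it can be parametrized so that
$\sum_jx_j(t)=1-t$. It is then the profile of a paintbox, with $f_j=-x_j'$.

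\begin{proposition}\label{prop:sim}
\mbox{}
\begin{enumerate}
\item The paintbox of every run starting at $\gamma_0$ is admissible.
\item For every admissible paintbox there is a run starting at $\gamma_0$ such
  that, at each time, the profile is a renumbering of the curve of this run. In
  particular, the two paintboxes define the same value.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The initial part of the curve lies in $Z_{13}$, and only group 13 moves on
it. The three segments of (\ref{eq:step}) lie in $V_C$, $V_B$ and $V_A$
respectively. On each of them, only the guard and the corresponding bank move.

(ii) Let $x(t)$ be an admissible profile. At almost every time some group moves.
Since $\Gamma\cup Z_{13}$ is closed and contains all the $Z_j$, every $x(t)$ has
a renumbering in $\Gamma\cup Z_{13}$. We proceed in four steps.

\emph{The start.} For $t<t^*$, the point of $Z_{13}$ with sum $1-t$ has fourteen
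positive coordinates, so it has no renumbering in $\Gamma$. Thus $[0,t^*)$ is
the disjoint union of two relatively closed sets, according to whether $x(t)$ has
a renumbering in $Z_{13}$ or in $\Gamma$. By Proposition~\ref{prop:gamma}~(i),
the time 0 is not in the second set. Hence this set is empty. So the profile has
the required form on $[0,t^*]$, and $x(t^*)$ is a renumbering of $x^*$.

\emph{The numbering.} For $t^*<t<1$, no nonnegative point of $Z_{13}$ has sum
$1-t$. So $x(t)$ has a renumbering in $\Gamma_+$ for all $t\in[t^*,1)$. By
Proposition~\ref{prop:gamma}~(i), the twelve largest groups then have distinct
sizes and exceed the other two, and every renumbering in $\Gamma_+$ gives them
the numbers $1,\ldots,12$ in increasing order. By continuity, these numbers are
held by the same groups throughout $[t^*,1)$.

The banks $A(t),B(t),C(t)$ are therefore well-defined Lipschitz functions. Their
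scales are positive, nonincreasing, and tend to 0 as $t\to1$. Since groups never
increase, a bank is constant on any interval on which its scale is constant. By
admissibility, for almost every $t$, bank $X$ moves only if the banks satisfy the
conditions of $V_X$. In particular, almost everywhere,
\begin{equation}\label{eq:rules}
c'\neq0\Rightarrow a=b,\qquad b'\neq0\Rightarrow c=\lambda a,\qquad a'\neq0\Rightarrow b=c.
\end{equation}

\emph{The scales.} Suppose that at some time $t_0<1$ the triple $(a,b,c)$ equals
$(s,s,s)$, $(s,s,\lambda s)$ or $(s,\lambda s,\lambda s)$. Define
$(\xi,\eta,\zeta)$ to be, respectively,
\[
\Big(\frac cs,\frac bs,\frac as\Big),\qquad
\Big(\frac bs,\frac as,\frac c{\lambda s}\Big),\qquad
\Big(\frac as,\frac c{\lambda s},\frac b{\lambda s}\Big).
\]
In all three cases $\xi=\eta=\zeta=1$ at time $t_0$, and (\ref{eq:rules}) becomes
\[
\xi'\neq0\Rightarrow\zeta=\eta,\qquad\eta'\neq0\Rightarrow\xi=\lambda\zeta,\qquad
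\zeta'\neq0\Rightarrow\xi=\eta.
\]
Since $\eta$ tends to 0, there is a first time $t_1\in(t_0,1)$ at which
$\xi=\lambda\zeta$. On $[t_0,t_1]$ we have $\eta=1$, and $\xi(t_1)\leq\lambda$.
Let $t'<t_1$ be the last time at which $\xi=1$. On $(t',t_1]$ we have
$\xi<\eta$, so $\zeta$ is constant there. As $\xi$ is not constant on this
interval, the value of $\zeta$ must be $\eta=1$. By monotonicity, $\zeta=1$ on
all of $[t_0,t_1]$.

Thus during $[t_0,t_1]$, which we call a \emph{phase}, two banks are constant and
the scale of the third is multiplied by $\lambda$. At time $t_1$ we are again in
one of the three cases. Hence the banks move in the order $C,B,A,C,B,A,\ldots$.
The phases cover $[t^*,1)$, because the scales at their endpoints tend to 0.

\emph{The data.} The number $1-t=g+x_1+\cdots+x_{12}$ is a polynomial function of
the banks. So during a phase, the active bank $X$ moves at almost every time and
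never takes the same value twice. Since $V_X$ is closed, its conditions hold
throughout the phase.

Suppose that a phase of $C$ starts with $A=B=C=U$, where $U=s_h\hat\gamma_h$.
Then $C$ stays in the union of the lines through $U$ and $M_eU$, where $e$ ranges
over the instructions with $U\in L_e$. Two different lines of this finite family
meet only at $U$, and $C$ does not return to $U$. So $C$ stays on one line. As
its scale decreases from $s_h$ to $s_{h+1}$, it follows the segment from $U$ to
$U':=M_eU$. If $e$ decremented a zero counter, a data entry of $U'$ would equal
$\lambda s_h>s_h/2\geq w/6$, contrary to Proposition~\ref{prop:gamma}~(i). Hence
$e$ leads from $\gamma_h$ to a configuration $\gamma_{h+1}$, and
$U'=s_{h+1}\hat\gamma_{h+1}$.

In the next phase, the conditions of $V_B$ force $B$ to follow the segment from
$U$ to $U'$. In the third phase, $A$ stays in a finite union of lines through
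$U'$. It starts at $U$, and its scale decreases from $s_h$ to $s_{h+1}$, so it
reaches $U'$ exactly at the end. Therefore it follows the same segment. We have
recovered (\ref{eq:step}), and induction on $h$ gives the run. The two groups
outside the banks have sizes $g$ and 0, so the profile is a renumbering of the
curve of this run. The last assertion follows from Proposition~\ref{prop:una}.
\end{proof}

\section{Universality and undecidability}\label{sec:uni}
For a game $v$ on $[n]$ with $n\geq2$, put
\[
\Sh(v):=\{\varphi\in\Sh\mid\varphi_1(v)=\varphi_2(v)\}.
\]
We denote by $\mathrm{Prob}(K)$ the set of Borel probability measures on $K$,
with the weak topology. It is empty if $K$ is empty.

\begin{theorem}\label{th:main}
There are an integer $n$ and an algorithm which, given an index of an effectively
closed set $K\subseteq\{0,1\}^{\mathbb N}$, returns a rational belief function
$v$ on $\C([n])_\bot$ with the following properties.
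\begin{enumerate}
\item $\varphi_1(v)\geq\varphi_2(v)$ for every $\varphi\in\Sh$, so that $\Sh(v)$
  is a face of $\Sh$.
\item $\Sh(v)$ is affinely homeomorphic to $\mathrm{Prob}(K)$.
\item $\Sh(v)$ contains a computable extension if and only if $K$ contains a
  computable sequence.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the following program. It stores an index of $K$ and a word $u$, which
is initially empty. In each round it chooses a bit and appends it to $u$. It then
runs the enumeration of the forbidden words for $|u|$ steps, and stops if it
finds a prefix of $u$. The program goes on forever exactly when the sequence of
chosen bits belongs to $K$.

By Minsky's theorem, this program is simulated by one two-counter machine, which
is deterministic except in one state where the bit is chosen. In that state the
counters encode the index and $u$. Only the initial configuration $\gamma_0$
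depends on the index. The runs starting at $\gamma_0$ correspond bijectively to
the sequences $\omega\in K$. Let $x^\omega$ be the curve of the run of $\omega$,
and let $\varphi^\omega$ be the value of its paintbox.

(i) Apply Proposition~\ref{prop:con} to the sets $Z_j$ of
Section~\ref{sec:mach}. We get a game $v_0$ whose number of players is bounded
independently of $\gamma_0$. After renaming players and adding null ones, we may
assume that $v_0\in\PG([n])$ for a fixed $n$, and that player 2 is null in $v_0$.
Let $\bar u$ be the sum of all unanimity games on $[n]$. By anonymity,
$\varphi_1(\bar u)=\varphi_2(\bar u)$. Choose an integer $L$ such that
$v_0+L\bar u$ has a positive M\"obius transform, and let $W$ be its worth at the
top element. Then $v:=(v_0+L\bar u)/W$ is a rational belief function, and
\[
\varphi_1(v)-\varphi_2(v)=\varphi_1(v_0)/W\qquad\text{for all }\varphi\in\Sh.
\]
This is nonnegative by Propositions~\ref{prop:rep} and~\ref{prop:con}.

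(ii) If two sequences of $K$ have a long common prefix, their curves agree up to
a time close to 1. By (\ref{eq:una}), the map $\omega\mapsto\varphi^\omega$ is
continuous. So
\[
\Phi(\nu):=\int\varphi^\omega\,d\nu(\omega)
\]
is a continuous affine map on $\mathrm{Prob}(K)$. Its image is compact and
convex, and lies in $\Sh(v)$ by Proposition~\ref{prop:sim}~(i). Conversely, let
$\varphi=\int\varphi^\beta\,dP(\beta)$ belong to $\Sh(v)$. By
Proposition~\ref{prop:con}, $P$-almost every $\beta$ is admissible. By
Proposition~\ref{prop:sim}~(ii), almost every $\varphi^\beta$ is one of the
$\varphi^\omega$. Hence $\varphi$ lies in their closed convex hull, and so in the
image of $\Phi$. Since $\mathrm{Prob}(K)$ is compact, it remains to show that
$\varphi=\Phi(\nu)$ determines $\nu$.

For a continuous symmetric function $\psi$ on $[0,1]^{14}$, put
\[
J(\psi):=\int\!\!\int_0^1\psi(x^\omega(t))\,dt\,d\nu(\omega).
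\]
If $\psi$ is a rational symmetric polynomial, then $\psi(x^\omega(t))$ is a
polynomial in $p_1,\ldots,p_{14}$. By Corollary~\ref{cor:poly}, $J(\psi)$ is then
the payoff of player 1 under $\varphi$ in a game that can be computed from
$\psi$. A general $\psi$ is the uniform limit of its Bernstein polynomials, which
are symmetric. So $\varphi$ determines $J$.

Let $u$ be a nonempty word, and let $[u]$ be the set of sequences beginning with
$u$. Simulate the machine with the choices $u$. If it stops before the next
choice, then $\nu[u]=0$. Otherwise it reaches, after $h\geq1$ steps, the choice
configuration $\gamma$ that encodes $u$. The run of $\omega$ visits $\gamma$ if
and only if $\omega\in[u]$. Let $y$ be the point of $\Gamma$ at the middle of the
last phase of this finite computation. At $y$ we have
\[
a=(s_{h-1}+s_h)/2,\qquad B=C=s_h\hat\gamma.
\]
Suppose that a point of a curve $x^\omega$ is close enough to a renumbering of
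$y$. Its sum is then less than that of $x^*$, so it lies in $\Gamma_+$, and by
Proposition~\ref{prop:gamma}~(i) its banks are close to those of $y$. Its scales
show that it belongs to the last phase of the $h$-th step. There $B$ is $s_h$
times the code of one of the finitely many configurations reachable in $h$ steps,
and different configurations have different codes. We can therefore compute a
rational $r>0$ such that $x^\omega$ comes within distance $r$ of a renumbering of
$y$ only if $\omega\in[u]$, and only during this phase. Put
\[
\psi_u(x):=\max\Big(0,\ r-\min_\sigma\|x\circ\sigma-y\|_\infty\Big).
\]
The integral of $\psi_u$ along $x^\omega$ is 0 if $\omega\notin[u]$. If
$\omega\in[u]$, it is a computable number $\kappa_u>0$ that does not depend on
$\omega$. Hence
\begin{equation}\label{eq:cyl}
\nu[u]=J(\psi_u)/\kappa_u,
\end{equation}
and $\varphi$ determines $\nu$.

(iii) If $\omega\in K$ is computable, then so is its curve, and $\varphi^\omega$
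is computable by (\ref{eq:una}). Conversely, suppose that $\Phi(\nu)$ is
computable. The function $\psi_u$ is 1-Lipschitz, so its Bernstein polynomials,
which are rational, converge at a known rate. By (\ref{eq:cyl}), we can compute
$\nu[u]$ to any precision, uniformly in $u$. Start from the empty word, and
repeatedly search for an extension by one bit that has positive measure. This
produces a computable sequence. Each of its prefixes begins some element of $K$,
and $K$ is closed, so the sequence belongs to $K$.
\end{proof}

\begin{corollary}\label{cor:und}
Let $n$ be as in Theorem~\ref{th:main}, and let $v$ range over the rational belief
functions on $\C([n])_\bot$.
\begin{enumerate}
\item Deciding whether some Shapley extension satisfies
  $\varphi_1(v)=\varphi_2(v)$ is $\Pi^0_1$-complete.
\item Deciding whether exactly one Shapley extension satisfies it is
  $\Pi^0_2$-complete.
\item There is a $v$ such that $\Sh(v)$ is nonempty and contains no computable
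  extension.
\end{enumerate}
\end{corollary}
\begin{proof}
We first check the upper bounds. Identify an extension with its payoffs in the
unanimity games, which lie in $[-1,1]$ by Proposition~\ref{prop:rep}. The five
axioms form a computable list of rational linear equations and weak inequalities,
each in finitely many of these payoffs. (For positivity, use generators of the
polyhedral cone of games in which $i$ has nonnegative marginal contributions.) By
compactness, such a list has a solution in $[-1,1]^{\mathbb N}$ if and only if
every finite part has one. This is a $\Pi_1^0$ condition. It covers the
nonemptiness of $\Sh(v)$. It also covers the existence of
$\varphi,\varphi'\in\Sh(v)$ such that the $j$-th payoff of $\varphi$ exceeds that
of $\varphi'$ by at least $1/k$. Uniqueness means that the first condition holds
and that the second fails for all $j,k$. This is $\Pi^0_2$.

(i) Given a program, forbid all words if and when it halts. Then $K$ is nonempty
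if and only if the program never halts.

(ii) Given an enumerable set $H\subseteq\mathbb N$, forbid the words with two or
more letters 1, and the words $0^j1$ with $j\in H$. Then $K$ consists of
$000\ldots$ and of the sequences $0^j1000\ldots$ with $j\notin H$. So
$\mathrm{Prob}(K)$ is a single point if and only if $H=\mathbb N$.

(iii) Take $K$ nonempty and without computable elements.
\end{proof}

\section{Two problems that can be solved}\label{sec:dec}
The set $\Sh$ is compact and convex, so the payoffs that its members give to a
player in a game form a closed interval. By Theorem~\ref{th:main}, no algorithm
can tell whether this interval contains 0 (take the game $v_0$ of the proof). Its
endpoints can nevertheless be approximated.

Let $v\in\PG([k])$, $i\in[k]$ and $l\geq k$. Given $\pi\in\Pi([l])$, each
injection $[k]\to[l]$ induces a scenario on $[k]$ from $\pi$ and the natural
order of $[l]$. Let $\alpha(\pi)$ be the payoff of $i$, averaged over all
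injections.

\begin{proposition}
With this notation,
\[
0\ \leq\ \min_{\varphi\in\Sh}\varphi_i(v)-\min_{\pi\in\Pi([l])}\alpha(\pi)\ \leq\ \frac{2k^2}l\,\|v\|_\infty.
\]
The corresponding statement for the maxima follows by replacing $v$ with $-v$.
\end{proposition}
\begin{proof}
Draw $l$ players from a paintbox $\beta$, number them by increasing time, and let
$\pi$ be their partition. By exchangeability, $\varphi_i^\beta(v)$ is the
expectation of $\alpha(\pi)$. This gives the first inequality.

Conversely, given $\pi$, cut $[0,1]$ into $l$ equal intervals, and colour the
$j$-th interval by the block of $\pi$ containing $j$. This defines a paintbox.
With probability at least $1-k^2/(2l)$, the $k$ players fall in different
intervals. Given this event, the expected payoff of $i$ is $\alpha(\pi)$. All
payoffs lie in an interval of length $4\|v\|_\infty$, which gives the second
inequality.
\end{proof}

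Call a Shapley extension \emph{averaging} if it is a mixture of values
$\varphi^\beta$ in which colour and time are independent. Such an extension
averages the worth of each coalition over an exchangeable random partition of the
outsiders, and then applies the classical Shapley value. The three extensions
named in the introduction are of this kind.

\begin{proposition}
Given a rational game $v$, it is decidable whether some averaging extension
satisfies $\varphi_1(v)=\varphi_2(v)$.
\end{proposition}
\begin{proof}
Let $v$ have $k$ players. When colour and time are independent, the $f_j$ are
constants $y_1\geq y_2\geq\cdots\geq0$ with $\sum_jy_j\leq1$. These sequences form
a compact set $\nabla$ in the product topology. By (\ref{eq:una}), the difference
$\varphi_1^\beta(v)-\varphi_2^\beta(v)$ equals $F(y)$, where $F$ is a computable
rational polynomial in the sums $\sum_jy_j^2,\ldots,\sum_jy_j^k$.

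Deleting the entries beyond the $r$-th changes each of these sums by at most
$1/r$. It therefore changes $F$ by at most $L/r$, for a computable constant $L$.
In particular $F$ is continuous on $\nabla$. The required mixture exists if and
only if $\min F\leq0\leq\max F$, so it suffices to decide whether $\min F\leq0$.

Let $F_r$ be the minimum of $F$ over the sequences with at most $r$ nonzero
entries. Then $F_r-L/r\leq\min F\leq F_r$. We claim that $\min F=F_r$ for some
$r$. Indeed, a minimizer with infinitely many nonzero entries has $k$ distinct
positive entries. The map sending these entries to their first $k$ power sums is
locally invertible, since its Jacobian is a nonzero multiple of a Vandermonde
determinant. So we can delete a sufficiently remote tail of the sequence, and
adjust these $k$ entries to restore the first $k$ power sums. This proves the
claim.

By Tarski's decision procedure \cite{tar51}, we can compare $F_r$ with rational
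numbers. Search for an $r$ such that $F_r\leq0$ or $F_r>L/r$. The first case
occurs for some $r$ exactly when $\min F\leq0$, and the second exactly when
$\min F>0$.
\end{proof}

\section{Concluding remarks}
For games without externalities, the five axioms leave a single value. On the
lattice of embedded subsets the situation is as follows.
\begin{itemize}
\item The values left by the axioms have a common form. They are mixtures of
  integrals along monotone curves, and the sharp bounds on payoffs can be
  approximated to any precision.
\item One equality between two payoffs, in one belief function, can select a copy
  of the probability measures on any effectively closed set. So there is no
  general procedure for checking that an added axiom is consistent, or that it
  characterizes a value.
\item The number of null players must be unbounded for this to happen. If values
  are defined only up to a given number of players, both questions are linear
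  programs. It follows that the number of players needed to reveal that an axiom
  is inconsistent is not bounded by any computable function of the game.
\item The undecidability of consistency also relies on correlation between the
  order of the players and their partition. It disappears for averaging
  extensions.
\end{itemize}
The integer $n$ given by our proof is very large, and we have not tried to reduce
it. We do not know the smallest number of players for which
Corollary~\ref{cor:und} holds.

\end{document}
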